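# A polynomial-based global solver for encrypted nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlor, Iannelli, Kim, Shim and Allgöwer showed that additions and multiplications suffice to minimize a convex quadratic function over an ellipsoid without leaving the feasible set. This paper removes the convexity assumption and determines the multiplicative depth that global minimization then requires. Let $n$ be the dimension and $\kappa$ a bound on the condition number of the constraint matrix. We construct a circuit of polynomial size, depending on a public random seed, whose output is always feasible and is globally $\varepsilon$-optimal with probability at least $1-\delta$. Its depth is $\log_2(\sqrt{n\kappa}/(\varepsilon\delta))$ plus a doubly logarithmic term. A lower bound shows that, for $n\ge2$, the leading term is optimal jointly in all four parameters. Randomness cannot be avoided: with $M$ equally likely seeds, the smallest possible failure probability is exactly $\min(1,n/M)$. The results are illustrated on the encrypted computation of a leading eigenvector.

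## I. Introduction

Homomorphic encryption lets a server optimize over data that it cannot read. The server can add and multiply, but it cannot branch on a value, and each level of multiplications consumes part of a limited noise budget. Constraints are therefore difficult to enforce. Nonconvex costs, which arise in trust-region steps and principal component analysis, add a second difficulty: the global minimizer can jump when the data change slightly, while the output of a polynomial computation cannot.

Schlor et al. [1] resolved the first difficulty for convex quadratically constrained quadratic programs (QCQPs) with one ellipsoidal constraint. Their main theorem states that the costs of a feasible, polynomially generated sequence converge to the optimal value. It gives no rate. Here, we obtain such a sequence for every quadratic cost, convex or not, and we determine the best possible rate in terms of multiplicative depth.

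### A. Related work

Encrypted gradient methods for unconstrained quadratic problems are studied in [2]. Constraints are handled by interaction in [3], by polynomial penalties of growing degree in [1], and by sampling with a polynomial feasibility surrogate and client-side weighting in [4]. All of these works consider convex costs. Comparison of two encrypted scalars with optimal asymptotic complexity is achieved in [5]. We are not aware of a polynomial solver with a global guarantee for the nonconvex problem, or of a matching depth lower bound.

Without encryption, our problem is the trust-region subproblem. The algorithm in Section III is a bisection variant of the method of Moré and Sorensen [6], from which it takes the final step along an approximate eigenvector. Perturbing the linear term to avoid degenerate instances is also a known technique, see [7]. These methods rely on divisions and comparisons.

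Several tools come from other fields. From quantum algorithms, we take bounded polynomial approximations [8], eigenvalue bisection with polynomial filters [9], and the use of a kernel projection to estimate the norm of the solution of a linear system [10]. Converting decision trees to polynomials is classical [11]. In the theory of replicable algorithms, random thresholds appear in [12], and isoperimetric and topological obstructions appear in [13], [14].

### B. Contribution

We allow an indefinite cost matrix and treat all problem data as encrypted. For the proposed solver, we prove that

- the output is feasible for every instance and every seed,
- it is globally $\varepsilon$-optimal with probability at least $1-\delta$, and with certainty if the cost is convex, and
- the depth is $\log_2(\sqrt{n\kappa}/(\varepsilon\delta))+O(\log\log(n\kappa/(\varepsilon\delta)))$.

For arbitrary polynomial solvers, we prove that

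- the depth is at least $\log_2(\sqrt{n\kappa}/(\varepsilon\delta))-11$ for $n\geq 2$ and small $\varepsilon,\delta$, and
- the best failure probability with $M$ equally likely seeds is $\min(1,n/M)$.

### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order, and $e_i$ for the standard basis vectors. Scalar functions act on symmetric matrices through their eigenvalues. The logarithm $\log$ has base two, and constants in $O(\cdot)$ are absolute.

## II. Problem setup and main idea

This section defines the problem class and the notion of a solver, and outlines the construction.

### A. Problem setup

Consider

$$
f^\star=\min_{x\in\mathcal C}f(x),\qquad f(x)=\tfrac12x^\top Qx+q^\top x,\qquad \mathcal C=\{x\in\mathbb R^n\mid (x-v)^\top A(x-v)\le1\}.\tag{1}
$$

The matrices $Q$ and $A$ are symmetric. In contrast to [1], we do not require $Q\succeq0$.

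**Assumption 1 (Public bounds).** For a public $\kappa\ge1$, we have $I\preceq A\preceq\kappa I$, $\|Q\|\le1$, and $\|Qv+q\|\le1$.

Given public bounds on the spectrum of $A\succ0$, on $\|Q\|$ and on $\|\nabla f(v)\|$, this form is reached by scaling $x$ and $f$. An *instance* is a tuple $(Q,q,A,v)$ satisfying Assumption 1. On $\mathcal C$, we then have $\|x-v\|\le1$ and $\|\nabla f(x)\|\le2$.

A *circuit* applies exact additions and multiplications to the entries of the instance and to public real constants. Its *depth* is the largest number of products of two data-dependent values along a path. A circuit of depth $D$ computes a polynomial of degree at most $2^D$.

An *$(\varepsilon,\delta)$-solver* is a measurable family of circuits $X_\theta$, indexed by a public random seed $\theta$ that is independent of the data, such that for every instance

$$
X_\theta\in\mathcal C\ \text{ for all }\theta,\qquad \Pr\big[f(X_\theta)-f^\star>\varepsilon\big]\le\delta .
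$$

Its depth is the largest depth of the circuits $X_\theta$.

### B. Main idea

We first solve (1) by a reference algorithm that makes logarithmically many comparisons. Its thresholds are random, so near-ties are unlikely. We then evaluate all branches of its decision tree in parallel, with each comparison replaced by a polynomial taking values in $[0,1]$. The output is a convex combination of feasible points, and with high probability one branch carries almost all the weight.

The difficulty is to spend the factor $1/\varepsilon$ in the degree only once, although both the linear algebra and the search for the Lagrange multiplier can be ill-conditioned. Suppose that the multiplier has distance about $r$ from the nearest pole. Then the linear algebra needs resolution $r$, while the norm constraint has to be tested only with resolution $\varepsilon/r$. The corresponding degrees multiply to $1/\varepsilon$ on every branch.

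## III. Sequence of randomized comparisons

In this section, we reduce (1) to a problem on a sphere and solve that problem with few comparisons. Let $\varepsilon,\delta\in(0,\frac12]$ and

$$
T=\frac{n\kappa}{\varepsilon\delta},\qquad \eta=\frac{\varepsilon}{1000},\qquad \zeta=T^{-c},
$$

where $c$ is a sufficiently large absolute constant.

### A. Reduction to the sphere

**Lemma 1.** For $\Delta\in(0,\frac12]$, there are odd real polynomials $S_\Delta$ and $V_\Delta$ of degree $O(\Delta^{-1}\log\frac1{\Delta\zeta})$ such that $|S_\Delta|\le1$ and $|V_\Delta|\le2$ on $[-1,1]$, and

$$
|S_\Delta(t)-1|\le\zeta,\qquad |V_\Delta(t)-\sqrt t|\le\zeta\qquad\text{for }t\in[\Delta,1].
$$

*Proof.* The statement on $S_\Delta$ is [8, Lemma 25]. By [8, Corollary 67], for $\zeta'\in(0,\frac12]$ there is an even polynomial $R$ of degree $O(\Delta^{-1}\log\frac1{\zeta'})$ with $|R|\le1$ on $[-1,1]$ and $|R(t)-\frac12\sqrt{\Delta/t}|\le\zeta'$ on $[\Delta,1]$. Take $\zeta'=\zeta\sqrt\Delta/2$ and $V_\Delta(t)=2tR(t)/\sqrt\Delta$. The approximation bound follows. Moreover, $|V_\Delta|\le2\sqrt\Delta$ for $|t|\le\Delta$, and $|V_\Delta|\le1+\zeta$ for $\Delta\le|t|\le1$. ∎

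We also use the soft step and the soft normalization

$$
U_\Delta(t)=\tfrac12\big(1+S_{\Delta/8}(t/8)\big)\quad(\Delta\le4),\qquad \mathcal N_\Delta(x)=S_\Delta(\|x\|)\frac{x}{\|x\|}.
$$

The step $U_\Delta$ maps $[-8,8]$ into $[0,1]$ and is within $\zeta$ of the indicator of $t>0$ for $\Delta\le|t|\le8$. The map $\mathcal N_\Delta$ is polynomial because $S_\Delta$ is odd. It maps the unit ball into itself and is within $\zeta$ of $x/\|x\|$ for $\Delta\le\|x\|\le1$.

For the same reason, $W=A^{-1/2}S_{1/(2\sqrt\kappa)}\big((A/\kappa)^{1/2}\big)$ is a polynomial in $A$. Define

$$
H=WQW,\qquad b=W(Qv+q),\qquad \phi(u)=\tfrac12u^\top Hu+b^\top u,\qquad \phi^\star=\min_{\|u\|\le1}\phi(u).
$$

**Lemma 2.** We have $\|H\|\le1$ and $\|b\|\le1$. If $\|u\|\le1$, then $v+Wu\in\mathcal C$ and

$$
f(v+Wu)-f^\star\le\phi(u)-\phi^\star+2\zeta .
$$

*Proof.* The symmetric matrix $A^{1/2}W=WA^{1/2}$ has its spectrum in $[1-\zeta,1]$. This gives $\|W\|\le1$ and $v+Wu\in\mathcal C$. Let $x^\star$ solve (1), and set $u^\star=A^{1/2}(x^\star-v)$. Then $\|u^\star\|\le1$ and $\|v+Wu^\star-x^\star\|\le\zeta$. Since $f(v+Wu)=f(v)+\phi(u)$ and $f$ is $2$-Lipschitz on $\mathcal C$, we get $f(v)+\phi^\star\le f^\star+2\zeta$. ∎

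Let $N=2^J$ be the power of two with $n<N\le2n$, and pad $H$ and $b$ with zeros to dimension $N$. The new coordinates act as slack variables. Hence, $\phi^\star$ is also the minimum of $\phi$ on the unit sphere of $\mathbb R^N$, and $\mu=\lambda_{\min}(H)\in[-1,0]$.

### B. Design of the comparisons

The *reference algorithm* has four steps. Each comparison uses a fresh entry of the seed $(\theta_1,\dots,\theta_K)\in[0,1]^K$, and $\theta_k$ denotes the current entry.

**Step 1 (Shift).** Start with $[\alpha,\alpha']=[-1,0]$. While $\alpha'-\alpha>\eta$, take the midpoint $\bar\alpha$. If

$$\mu<\bar\alpha+\theta_k\eta,\tag{2}$$

set $\alpha'=\bar\alpha$, and otherwise set $\alpha=\bar\alpha$. Afterwards, let $G=H-\alpha I$.

**Step 2 (Multiplier).** For $r>0$, define

$$
y(r)=-(G+rI)^{-1}b,\qquad w(r)=\frac1{1+\|y(r)\|^2},\qquad F(r)=r\,(2w(r)-1).
$$

Start with $[r_-,r_+]=[\eta,2]$. While $r_+-r_->\eta/2$, take the midpoint $r$. If

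$$F(r)>(2+\theta_k)\eta,\tag{3}$$

set $r_+=r$, and otherwise set $r_-=r$. Afterwards, let $r=r_+$, $y=y(r)$, $w=w(r)$, and $p=wy$.

**Step 3 (Direction).** Let $P=U_r(2rI-G)$. For an index set $\mathcal I$, let $\rho(\mathcal I)=\big(|\mathcal I|^{-1}\sum_{i\in\mathcal I}\|Pe_i\|^2\big)^{1/2}$. Start with $\mathcal I=\{1,\dots,N\}$. For $j=1,\dots,J$, split $\mathcal I$ into its halves $\mathcal I_1$ and $\mathcal I_2$. If

$$\rho(\mathcal I_1)>t_j:=\frac1{4\sqrt N}\Big(2-\frac{j-\theta_k}{J}\Big),\tag{4}$$

keep $\mathcal I_1$, and otherwise keep $\mathcal I_2$. For the remaining index $i$, let $z=Pe_i/\|Pe_i\|$.

**Step 4 (Move to the sphere).** Let $a=p^\top z$ and $\tau=(w^2-\|p\|^2)^{1/2}$. If

$$a>\theta_k\sqrt{\eta/r},\tag{5}$$

set $\sigma=1$, and otherwise set $\sigma=-1$. Return $u=(p+sz)/w$, where $s=\sigma\sqrt{a^2+\tau^2}-a$.

Every run makes the same number $K$ of comparisons, and $2^K=O(N/\eta^2)$.

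### C. Analysis of the comparisons

The reference algorithm never fails. The seed will serve only to avoid near-ties.

**Proposition 1.** For every seed in $[0,1]^K$, we have

$$
G\succeq0,\qquad w\ge\tfrac12,\qquad \tau^2\ge\eta/r,\qquad \|Pe_i\|\ge\frac1{4\sqrt N},
$$

and the output satisfies $\|u\|=1$ and $\phi(u)-\phi^\star\le180\eta$.

*Proof.* Step 1 preserves $\alpha\le\mu\le\alpha'+\eta$. Thus, $0\preceq G\preceq2I$ and $\lambda_{\min}(G)\le2\eta$.

In Step 2, we have $F(\eta)\le\eta$. Also, $\|y(2)\|\le\frac12$ gives $F(2)\ge\frac65$. Hence, the inequalities $F(r_-)\le3\eta$ and $F(r_+)\ge2\eta$ hold initially, and (3) preserves them. The function $\psi=\|y\|^2$ satisfies $|\psi'|=2y^\top(G+rI)^{-1}y\le2\psi/r$, so

$$
|F'|\le1+\frac{4\psi}{(1+\psi)^2}\le2 .
$$

At termination, therefore, $2\eta\le F(r)\le4\eta$. This implies $r\ge2\eta$, $w\ge\frac12$, and

$$
\tau^2=w(2w-1)=wF(r)/r\ge\eta/r,\qquad \tau^2/w^2\le8\eta/r.\tag{6}
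$$

In Step 3, $G$ has an eigenvalue at most $r$, so $P$ has an eigenvalue at least $1-\zeta$. Initially, we thus have $\rho(\mathcal I)\ge t_0:=1/(2\sqrt N)$. The thresholds satisfy $t_0\ge t_1\ge\dots\ge t_J\ge1/(4\sqrt N)$. Since $\rho(\mathcal I_1)^2+\rho(\mathcal I_2)^2=2\rho(\mathcal I)^2$, induction shows that the set kept in round $j$ has $\rho\ge t_j$. This proves the bound on $\|Pe_i\|$. Consequently, the component of $z$ in the eigenspaces of $G$ with eigenvalues at least $3r$ has norm at most $4\sqrt N\zeta$. For large $c$, this gives

$$
z^\top(G+rI)z\le4r+32N\zeta^2\le5r.\tag{7}
$$

In Step 4, $\|p+sz\|^2=\|p\|^2+(s+a)^2-a^2=w^2$, so $\|u\|=1$. If $\sigma a\ge0$, then $|s|\le\tau$. Otherwise, $0<a\le\sqrt{\eta/r}\le\tau$, and $|s|\le3\tau$.

On the unit sphere, $\phi(u')$ differs from the nonnegative function $\frac12(u'-y)^\top(G+rI)(u'-y)$ by a constant. Since $u-y=sz/w$, the bounds (6) and (7) yield

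$$
\phi(u)-\phi^\star\le\frac{s^2}{2w^2}\,z^\top(G+rI)z\le\frac92\cdot\frac{8\eta}r\cdot5r=180\eta .\qquad∎
$$

## IV. Parallel polynomial evaluation

We now turn the reference algorithm into a circuit. Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[\frac14,\frac34]$.

The possible outcomes of the comparisons form a complete binary tree of height $K$. At each node, the current values of $\bar\alpha,\alpha,r,\mathcal I,\sigma$ depend only on the position in the tree, so they are public. For a given instance, a node is *admissible* if the reference algorithm reaches it for some seed in $[0,1]^K$. At an admissible inner node, the comparison changes its outcome at a single value $\theta_k=\theta^\circ\in\mathbb R$. We call the comparison *clear* if

$$
|\theta_k-\theta^\circ|\ge\nu:=\frac{\delta}{4K}.
$$

Two conventions simplify the estimates.

- We write $x\approx x'$ if $\|x-x'\|\le\zeta\,(T\log\frac1\zeta)^{O(1)}$, with an exponent independent of $c$. For large $c$, this is smaller than any prescribed power of $1/T$.
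- A polynomial map has *cost* $d$ if it has a circuit of size $T^{O(1)}$ and depth at most $\log d+O(\log\log T)$.

**Lemma 3.** For every seed, there are a polynomial *gate* for each inner node and a polynomial map $u_\ell$ for each leaf $\ell$, all of cost $\sqrt n/(\varepsilon\delta)$ in $(H,b)$, such that the following holds for every instance.

1. All gates take values in $[0,1]$, and $\|u_\ell\|\le1$ for all leaves.
2. At an admissible node with a clear comparison, the gate is $\approx1$ if the tested inequality holds, and $\approx0$ otherwise.
3. At an admissible leaf, $u_\ell\approx u$, where $u$ is the output of the reference algorithm at that leaf.

*Proof.* See Appendix A. ∎

At a node with gate value $g$, label the edge "true" with $g$ and the edge "false" with $1-g$. Let $\pi_\ell$ be the product of the labels on the path to $\ell$. The solver returns

$$
X_\theta=v+W\hat u_{1:n},\qquad \hat u=\sum_\ell\pi_\ell u_\ell,\tag{8}
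$$

where $\hat u_{1:n}$ consists of the first $n$ coordinates of $\hat u$. Our main result is the following.

**Theorem 1.** Let $\varepsilon,\delta\in(0,\frac12]$. The map (8) has a circuit of size $T^{O(1)}$ and depth at most

$$
\log\frac{\sqrt{n\kappa}}{\varepsilon\delta}+O(\log\log T).
$$

For every instance, with $Q$ not necessarily positive semi-definite,

1. $X_\theta\in\mathcal C$ for every seed,
2. $f(X_\theta)-f^\star\le\varepsilon$ with probability at least $1-\delta$, and
3. if $Q\succeq0$, then $f(X_\theta)-f^\star\le\varepsilon$ for every seed.

*Proof.* Computing $W$, $H$ and $b$ has cost $\sqrt\kappa$. The $O(N/\eta^2)$ gates and leaves are then evaluated in parallel. Each term of $\hat u$ has $K+1=O(\log T)$ factors, which adds depth $O(\log\log T)$. Lemma 3 now gives the bounds on size and depth.

The weights $\pi_\ell$ are nonnegative and sum to one. Thus, $\|\hat u\|\le1$, and Part 1 follows from Lemma 2.

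For Part 2, follow the path that the reference algorithm takes for the drawn seed. At its $k$-th node, $\theta^\circ$ is determined by the instance and by $\theta_1,\dots,\theta_{k-1}$. This comparison is therefore unclear with probability at most $4\nu$. With probability at least $1-\delta$, all $K$ comparisons are clear. In that case, the leaf of the path has weight $\approx1$, so $\hat u\approx u$. Since $\phi$ is $2$-Lipschitz on the unit ball, Proposition 1 gives $\phi(\hat u)-\phi^\star\le\varepsilon/2$ for large $c$. Lemma 2 proves Part 2.

For Part 3, consider any admissible inner node. If its comparison is unclear, then $\theta^\circ\in(0,1)$, and both children are admissible. If it is clear, then the correct child is admissible and the other edge has label $\approx0$. Summing over the $K$ levels, the inadmissible leaves have total weight $\approx0$. For convex $\phi$, we have

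$$
\phi(\hat u)-\phi^\star\le\sum_\ell\pi_\ell\big(\phi(u_\ell)-\phi^\star\big).
$$

Every difference on the right is at most $3$, and Proposition 1 applies at the admissible leaves. The sum is thus at most $\varepsilon/2$ for large $c$, and Lemma 2 completes the proof. ∎

This extends the convergence guarantee of [1, Theorem 1] to nonconvex costs and adds a rate.

**Corollary 1.** Let $x_k$ be the output (8) for $\varepsilon=2^{-k}$ and $\delta=1/(2k^2)$. Then $x_k\in\mathcal C$ for all $k$, and $x_k$ has depth at most $k+\frac12\log(n\kappa)+O(\log k+\log\log(4n\kappa))$. For every instance, almost surely,

$$
f(x_k)-f^\star\le2^{-k}\quad\text{for all but finitely many }k.
$$

If $Q\succeq0$, this bound holds for all $k$ and all seeds.

*Proof.* The failure probabilities are summable, so the Borel–Cantelli lemma applies. ∎

### A. Optimality of the depth

None of the four factors in the leading term of Theorem 1 can be improved, even by circuits of unlimited size.

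**Theorem 2.** Let $n\ge2$, $\kappa\ge1$, $0<\varepsilon\le\frac1{32}$ and $0<\delta\le\frac1{10}$. Every $(\varepsilon,\delta)$-solver has depth

$$
D\ge\log\frac{\sqrt{n\kappa}}{\varepsilon\delta}-11 .
$$

*Proof.* We use two classical results.

- *Bernstein's inequality* [15]: a polynomial of degree at most $d$ that is bounded by one on $[t_-,t_+]$ has derivative at most $d/\sqrt{(t-t_-)(t_+-t)}$ in absolute value at each interior point $t$.
- *Lévy's isoperimetric inequality* [16]: on the unit sphere, the geodesic $t$-neighborhood of a closed set of measure at least $\frac12$ has at least the measure of the $t$-neighborhood of a hemisphere.

Let $d=2^D$ and $\beta=16\varepsilon\le\frac12$. For a unit vector $\omega\in\mathbb R^n$, take $q=v=0$ and

$$
(Q,A)=\begin{cases}(-\beta\omega\omega^\top,\ I),&\kappa<4,\\ (-I,\ 2I-\beta\omega\omega^\top),&\kappa\ge4.\end{cases}
$$

Let $x$ be feasible and $s=\omega^\top x$. In the first case, $f(x)-f^\star=\frac\beta2(1-s^2)$. In the second case, $f(x)\ge-\frac14-\frac\beta4s^2$ and $f^\star=-\frac1{2(2-\beta)}\le-\frac14-\frac\beta8$. In both cases,

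$$
|s|<\tfrac12\quad\Longrightarrow\quad f(x)-f^\star>\varepsilon.\tag{9}
$$

Fix a seed, and let $X(\omega)$ be the output. We show that $X$ varies slowly. For a unit vector $h$, add $thh^\top$ to the matrix that depends on $\omega$. Assumption 1 remains valid for $t\in[-\frac12,\frac12]$ in the first case and for $t\in[-\frac12,\kappa-2]$ in the second. On these intervals, feasibility bounds the norm of the output by one. Apply Bernstein's inequality to the inner product of the output with an arbitrary unit vector. In both cases, the derivative of the output at $t=0$ has norm at most $4d/\sqrt\kappa$.

Along a unit-speed great circle, the derivative of $\omega\omega^\top$ is $h_+h_+^\top-h_-h_-^\top$, where $h_\pm=(\omega\pm\dot\omega)/\sqrt2$ are unit vectors. Hence, $X$ is Lipschitz in the geodesic distance with constant

$$
\Lambda=8\beta d/\sqrt\kappa=128\,\varepsilon d/\sqrt\kappa .
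$$

Since $\omega$ and $-\omega$ define the same instance, the function $s(\omega)=\omega^\top X(\omega)$ is odd. It is also $(1+\Lambda)$-Lipschitz. Put $t=1/(2+2\Lambda)\le\frac12$. The set $\{s\le0\}$ has measure at least $\frac12$, and $s<\frac12$ on its open $t$-neighborhood. The same holds for $-s$. For uniformly distributed $\omega$, Lévy's inequality gives

$$
\Pr\big[|s(\omega)|<\tfrac12\big]\ge\Pr\big[|\omega_1|<\sin t\big]\ge\min\Big(\frac23,\frac{t\sqrt n}3\Big).\tag{10}
$$

For $n=2$, the second inequality holds because the middle term equals $2t/\pi$. For $n\ge3$, the density of $|\omega_1|$ is nonincreasing, so its distribution function is concave. Since $\mathbb E\,\omega_1^2=1/n$, this function is at least $\frac23$ at $\sqrt{3/n}$. Together with $\sin t\ge0.95t$, this proves (10).

Now average (10) over the seed. By (9) and Fubini's theorem, $\delta\ge\min(\frac23,t\sqrt n/3)$. Thus, $1+\Lambda\ge\sqrt n/(6\delta)$. The right-hand side exceeds two, so $\Lambda\ge\sqrt n/(12\delta)$. It follows that $d\ge\sqrt{n\kappa}/(1536\,\varepsilon\delta)$. ∎

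### B. Necessity of the seed

The next result holds regardless of depth.

**Theorem 3.** Let $n\ge1$ and $0<\varepsilon<\frac12$. An $(\varepsilon,\delta)$-solver whose seed is uniform on $M$ values exists if and only if $\delta\ge\min(1,n/M)$.

*Proof.* See Appendix B. ∎

In particular, no single circuit solves all instances. If a deterministic server may return a list of feasible candidates, to be compared after decryption, then exactly $n+1$ candidates are necessary and sufficient. The existence part of Theorem 3 comes without a bound on size or depth.

### C. Encrypted implementation

The circuit (8) depends only on $n,\kappa,\varepsilon,\delta$ and the seed. It needs no penalty scaling, step size, or stopping test. The seed can be public, as long as the instance does not depend on it.

The small depth is obtained by evaluating $O(n/\varepsilon^2)$ branches and by using matrix-matrix products. If the number of operations matters more than the depth, the comparisons can be evaluated one after another.

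**Proposition 2.** For $\varepsilon,\delta\in(0,\frac12]$, there is an $(\varepsilon,\delta)$-solver with $O(n^3\log^2T)$ operations and depth $O(\log^2T)$.

*Proof.* See Appendix C. ∎

**Remark 1.** All results refer to the circuit model of Section II. Ciphertext noise and the levels that a scheme may spend on public constants are not modeled. The lower bounds do not apply to bitwise encryptions of the data.

## V. Examples

### A. Leading eigenvector

Let $\Sigma$ be an encrypted symmetric matrix with $\|\Sigma\|\le1$. Choose $Q=-\Sigma$, $A=I$ and $q=v=0$. Whenever $\lambda_{\max}(\Sigma)>0$, the solutions of (1) are the leading unit eigenvectors of $\Sigma$.

For $\kappa=1$, the proof of Theorem 2 uses only instances of this form. In the parameter range of that theorem, the minimal depth for maximizing $\frac12x^\top\Sigma x$ over the unit ball is therefore

$$
\log\frac{\sqrt n}{\varepsilon\delta}+O\Big(\log\log\frac n{\varepsilon\delta}\Big).
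$$

To leading order, halving the error, halving the failure probability, and quadrupling the dimension each cost one level.

### B. Comparison with sequential gradient descent

For the unit ball, the iteration of [1] reads

$$
x_{k+1}=x_k-\gamma_k\big(\nabla f(x_k)+2m\|x_k\|^{2k-2}x_k\big).
$$

The requirements in [1] imply $\gamma_k\le1/(m(4k-2))$, feasibility of the iterates, and $m\ge-\frac12x^\top\nabla f(x)$ for all unit vectors $x$.

Consider the convex instance $Q=\operatorname{diag}(0,1)$, $q=(4\varepsilon,\frac12)$ with $\varepsilon\le\frac15$, and start at the center. The point $x=(-\sqrt{15}/4,-\frac14)$ shows that $m\ge\frac1{32}$, so $\gamma_k\le16/k$. The first coordinate $\xi_k$ of $x_k$ satisfies $|\xi_{k+1}|\le|\xi_k|+4\varepsilon\gamma_k$, and hence $|\xi_{k+1}|\le64\varepsilon(1+\ln k)$.

On the other hand, $f(x_{k+1})\ge-\frac18-4\varepsilon|\xi_{k+1}|$, while $f^\star\le f(-\frac34,-\frac12)=-\frac18-3\varepsilon$. Accuracy $\varepsilon$ thus requires $|\xi_{k+1}|\ge\frac12$, that is,

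$$
k\ge\exp\Big(\frac1{128\,\varepsilon}-1\Big)
$$

for every permitted tuning. For fixed $\delta$, Proposition 2 needs $O(\log^2(1/\varepsilon))$ operations on this instance.

## VI. Summary and Outlook

Additions and multiplications suffice to minimize an arbitrary quadratic function globally over an ellipsoid, with an output that is always feasible. Without convexity, a uniform accuracy guarantee requires a random seed. For $n\ge2$ and small $\varepsilon,\delta$, the minimal depth is $\log(\sqrt{n\kappa}/(\varepsilon\delta))$ up to an additive doubly logarithmic term.

It remains open whether this term can be removed, and whether one circuit can combine the depth of Theorem 1 with the size of Proposition 2. Further directions are several constraints and a noise analysis for a concrete cryptosystem.

## Appendix

### A. Proof of Lemma 3

A polynomial of degree $d$ in a scalar or a matrix can be evaluated with at most $d$ products and depth $\lceil\log d\rceil$. All widths below satisfy $\Delta\ge T^{-O(1)}$. Hence, $S_\Delta$, $U_\Delta$, $V_\Delta$ and $\mathcal N_\Delta$ have cost $1/\Delta$. Costs multiply under a bounded number of compositions, and factors polynomial in $\log T$, such as $K$ and $J$, can be dropped.

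By Markov's inequality [15], a polynomial of degree $d$ that is bounded by one on $[-1,1]$ is $d^2$-Lipschitz there. This also controls $\mathcal N_\Delta$, whose Jacobian has the eigenvalues $S_\Delta'(\|x\|)$ and $S_\Delta(\|x\|)/\|x\|$. Thus, all four maps preserve $\approx$ on their domains.

At every node, admissible or not, we have $\alpha,\bar\alpha\in[-1,0]$ and $r\in[\eta,2]$. Therefore, $-I\preceq G\preceq2I$ and $0\preceq P\preceq I$. The range bounds below use only these facts and $\|H\|,\|b\|\le1$. The approximation statements concern admissible nodes and, for the gates, clear comparisons.

*Gate for (2).* Let $E=U_{\nu\eta}\big((\bar\alpha+\theta_k\eta)I-H\big)$, so that $0\preceq E\preceq I$. Use the gate

$$
S_{1/(2\sqrt N)}\big(\|E\|_F/\sqrt N\big)^2\in[0,1],
$$

which is a polynomial in $\|E\|_F^2$. If (2) holds, then $\|E\|_F\ge1-\zeta$, and the gate is $\approx1$. Otherwise, $\|E\|_F/\sqrt N\le\zeta$, and the gate is $\approx0$. The cost is $\sqrt N/(\nu\eta)$.

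*Gate for (3).* Let $C=[\,b,\ G+rI\,]\in\mathbb R^{N\times(N+1)}$, so that $\|C\|\le5$. The matrix

$$
\Pi=I-S_{r/5}\big((C^\top C)^{1/2}/5\big)^2
$$

is a polynomial in $C^\top C$ of cost $1/r$, and $0\preceq\Pi\preceq I$. Write its first column as $(\hat w,\hat p)$. Then $\hat w\in[0,1]$ and $\|\hat p\|\le1$.

At an admissible node, $G\succeq0$, and hence $CC^\top\succeq r^2I$. So $\Pi$ is within $2\zeta$ of the orthogonal projector onto $\ker C$. This kernel is spanned by $(1,y(r))$, which gives

$$
(\hat w,\hat p)\approx\big(w(r),\,w(r)y(r)\big).
$$

Use the gate

$$
U_{\nu\eta/r}\big(2\hat w-1-(2+\theta_k)\eta/r\big).
$$

Its argument always lies in $[-4,1]$. With $w(r)$ in place of $\hat w$, a clear comparison gives an argument of the correct sign and of absolute value at least $\nu\eta/r$. The cost is $\frac1r\cdot\frac r{\nu\eta}=\frac1{\nu\eta}$.

*Gate for (4).* Let $\rho=\rho(\mathcal I_1)\in[0,1]$ and $\Delta=\nu/(4J\sqrt N)$. Use

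$$
1-U_\Delta(t_j-\rho)\,U_\Delta(t_j+\rho)\in[0,1].
$$

This expression is even in $\rho$, so it is a polynomial in the entries of $P$. We always have $t_j+\rho\ge\Delta$, and a clear comparison means $|t_j-\rho|\ge\Delta$. Hence, the gate has the required value. Since $P$ has cost $1/r$, the gate has cost $\sqrt N/(\nu r)$.

*Gate for (5).* Compute $(\hat w,\hat p)$ as above for the final value of $r$, and let

$$
\hat z=\mathcal N_{1/(4\sqrt N)}(Pe_i),\qquad \hat a=\hat p^\top\hat z .
$$

Both have cost $\sqrt N/r$, and we always have $\|\hat z\|\le1$ and $|\hat a|\le\|\hat p\|\le1$. At admissible nodes, Proposition 1 gives $\hat z\approx z$ and $\hat a\approx a$. Use

$$
U_{\nu\sqrt{\eta/r}}\big(\hat a-\theta_k\sqrt{\eta/r}\big).
$$

The argument always lies in $[-2,1]$, and the width equals the margin of a clear comparison. The cost is $\sqrt N/(\nu\sqrt{r\eta})$.

*Leaves.* Define

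$$
\hat s=\sigma\,V_{\eta/(2r)}\big(\hat a^2+\hat w^2-\|\hat p\|^2\big)-\hat a,\qquad u_\ell=\mathcal N_{1/8}\big(\tfrac14(\hat p+\hat s\hat z)\big).
$$

The argument of $V_{\eta/(2r)}$ always lies in $[-1,1]$. Thus, $|\hat s|\le3$, the argument of $\mathcal N_{1/8}$ lies in the unit ball, and $\|u_\ell\|\le1$. At an admissible leaf, $a^2+\tau^2\ge\eta/r$ gives $\hat s\approx s$. Then $\|p+sz\|=w\ge\frac12$ gives $u_\ell\approx u$. The cost is $\frac{\sqrt N}r\cdot\frac r\eta=\frac{\sqrt N}\eta$.

Since $r\ge\eta$, every cost above is at most $\sqrt N/(\nu\eta)=O(K\sqrt n/(\varepsilon\delta))$. ∎

### B. Proof of Theorem 3

*Necessity.* We show that any $n$ always-feasible circuits $X_1,\dots,X_n$, not necessarily distinct, fail on a common instance. For a unit vector $\omega$ and $t\in[-1,1]$, take

$$
A=I,\qquad v=0,\qquad Q=-\omega\omega^\top,\qquad q=-t\omega .
$$

Let $s_j(\omega,t)=\omega^\top X_j\in[-1,1]$. Then $f(X_j)=-\frac12s_j^2-ts_j$ and $f^\star\le-\frac12$. The pairs $(\omega,t)$ and $(-\omega,-t)$ define the same instance, so each $s_j$ is odd.

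The boundary of the cylinder $\{\|x\|\le1\}\times[-1,1]$ consists of the points $(\lambda\omega,t)$ with $\lambda\in[0,1]$ for which $\lambda=1$ or $|t|=1$. On this centrally symmetric $n$-sphere, define

$$
\Phi_j(\lambda\omega,t)=\lambda s_j(\omega,t)+(1-\lambda)t,\qquad j=1,\dots,n.
$$

The map $\Phi$ is continuous and odd. By the Borsuk–Ulam theorem [17], every continuous odd map from the $n$-sphere to $\mathbb R^n$ has a zero. If the zero has $\lambda=1$, then all $s_j$ vanish. Otherwise, $|t|=1$, $\lambda>0$, and $ts_j\le0$ for all $j$. In both cases, $f(X_j)\ge0$ for all $j$, so all $n$ circuits have error at least $\frac12$.

*Sufficiency.* For $M\le n$, return $v$. Let $M>n$, and use Lemma 2 without padding and with $\zeta\le\varepsilon/4$. The pairs $(H,b)$ lie in the compact set $\mathcal K=\{H=H^\top,\ \|H\|\le1,\ \|b\|\le1\}$.

Choose $\xi_1,\dots,\xi_M\in\mathbb R^n$ of norm at most $\varepsilon/8$ such that no $n+1$ of them lie on an affine hyperplane. For $\|\omega\|=1$ and $\|b\|\le1$, the $(n+1)$-th smallest of the numbers $|\omega^\top(b+\xi_j)|$ is positive and depends continuously on $(\omega,b)$. It is therefore at least some $c_0>0$.

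Let $\mathcal K_j\subseteq\mathcal K$ consist of the pairs for which some unit eigenvector $\omega$ for $\lambda_{\min}(H)$ satisfies $|\omega^\top(b+\xi_j)|\ge c_0$. These sets are compact, and every pair belongs to all but at most $n$ of them.

By the optimality conditions in [6], a minimizer $u$ of $\phi(u)+\xi_j^\top u$ on the unit ball satisfies $(H+\lambda I)u=-(b+\xi_j)$ for some $\lambda\ge0$ with $H+\lambda I\succeq0$ and $\lambda(1-\|u\|)=0$. The minimizer is unique if $H+\lambda I\succ0$. On $\mathcal K_j$, this matrix cannot be singular, since that would force $\omega^\top(b+\xi_j)=0$. Thus, the minimizer is unique on $\mathcal K_j$, and by compactness it depends continuously on $(H,b)$ there.

Extend this map to $\mathcal K$ by Tietze's theorem and project it onto the unit ball. Scale it by $1-\varepsilon/16$, and approximate it within $\varepsilon/16$ by a polynomial map $u_j$, using the Weierstrass theorem. Then $\|u_j\|\le1$ on $\mathcal K$. On $\mathcal K_j$, the point $u_j$ is within $\varepsilon/8$ of the perturbed minimizer, so

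$$
\phi(u_j)-\phi^\star\le2\|\xi_j\|+2\cdot\varepsilon/8\le\varepsilon/2 .
$$

By Lemma 2, the $M$ circuits $v+Wu_j$ form an $(\varepsilon,n/M)$-solver. ∎

### C. Proof of Proposition 2

Let $\Delta=T^{-O(1)}$ be smaller than all widths and margins that occur, and now take $\zeta=2^{-c\log^2T}$. Following [5], replace every polynomial $S_{\Delta'}$ by an iterate $S$ of $t\mapsto t(3-t^2)/2$.

This map is odd and increasing on $[-1,1]$, and it preserves that interval. It multiplies $t\in[0,\frac12]$ by at least $\frac{11}8$, and for $t\in[0,1]$ it replaces $1-t$ by at most $\frac32(1-t)^2$. Hence, $O(\log\frac1\Delta+\log\log\frac1\zeta)=O(\log T)$ iterations give $S\ge1-\zeta$ on $[\Delta,1]$. The degree of $S$ is $(T\log\frac1\zeta)^{O(1)}$.

We have $S(t)=t\Psi(t^2)$, where $\Psi(h)$ is obtained by iterating $\psi\leftarrow\psi(3-h\psi^2)/2$ from $\psi=1$. Thus, each of $W$, $E$, $\Pi$, $P$, $U$ and $\mathcal N$ takes $O(\log T)$ scalar or matrix products. Replace $V(h)$ by $h'\Psi(h')$, where $h'=hS(h)\in[0,1]$. This polynomial is bounded by one on $[-1,1]$ and is $\approx\sqrt h$ on $[\Delta,1]$.

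Now follow a single path with an encrypted state, writing $g$ for the current gate value.

- In Steps 1 and 2, the interval lengths are public. Increase the lower endpoint by $1-g$ times half the length. For (3), apply $U$ to $r(2\hat w-1)-(2+\theta_k)\eta$.
- In Step 3, represent an index set by a probability vector $\pi$. It is the Kronecker product of $(g,1-g)$ for each completed round and $(\frac12,\frac12)$ for each remaining round. For $\mathcal I_1$, use $(1,0)$ in the current round. Apply $U$ to $\sum_i\pi_i\|Pe_i\|^2-t_j^2$. After the last round, use $P\pi$ in place of $Pe_i$.
- In Step 4, use the public threshold $\theta_k\sqrt{\eta/2}$ and set $\sigma=2g-1$. Proposition 1 is unaffected, because this threshold also lies in $[0,\tau]$.

Finally, evaluate the leaf formula once and map the result back as in (8). The state always satisfies $\alpha\in[-1,0]$, $r\in[\eta,2]$, $\|\pi\|\le1$ and $|\sigma|\le1$. The range bounds of Appendix A therefore persist, and the output is feasible.

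With probability at least $1-\delta$, all comparisons of the reference run are clear. The exact gate arguments then have margins $T^{-O(1)}$. A scalar Lipschitz bound carries over to symmetric matrices in the Frobenius norm. Hence, the distance $d_k$ between the computed state and the reference state satisfies

$$
d_0=0,\qquad d_{k+1}\le\big(T\log\tfrac1\zeta\big)^{O(1)}(d_k+\zeta),
$$

and the leaf formula obeys the same estimate. Since $K=O(\log T)$, the final error is below $\eta$ for large $c$. Proposition 1 and Lemma 2 give accuracy $\varepsilon$. The $K$ gates and the leaf each use $O(\log T)$ products of matrices of order at most $2n+1$, which proves the bounds on size and depth. ∎
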